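# Edge Effects in Functional Learning with Equally Spaced Gaussians: Exact Exponents for Error and Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the accuracy and the persistence of excitation available when a function on an interval is learned with equally spaced Gaussians $e^{-a(x-\gamma_j)^2}$ of unit spacing. The results are asymptotic: $a\to0$, and the interval is long compared with $1/a$.

Without a boundary, the error for a constant function is known to be of order $e^{-\pi^2/a}$. We prove that, with the outermost centres on the boundary, the best uniform error is $e^{-(c+o(1))/a}$ for an explicit $c\approx0.828$. Restoring the exponent $\pi^2$ takes about $2.32/a$ extra centres beyond each end, whereas only $(1-\log2)/a$ can be added without worsening the excitation exponent. Both exponents are found as functions of the number of extra centres. When data are taken only at the centres and the interval length tends to infinity first, the error is asymptotic to $2ae^{-\pi^2/(24a)}/(e\log(1/a))$. This gives the exact form of a law fitted experimentally by Boyd.

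## 1 Introduction

In functional learning, an unknown function is estimated from samples taken along a trajectory. Perkins, Mareels and Moore [1] represent it by localized interpolation functions and estimate the coefficients by recursive least squares. They prove convergence when the function lies in the model set and the data are persistently exciting.

For other functions they report simulations with equally spaced Gaussians. Narrow Gaussians leave an "egg-carton" ripple. Centres set back from the boundary cause edge effects, which they propose to prevent by putting centres on the boundary. The optimization of the interpolation functions is left open.

Here we ask how far this representation can be taken. Measure length in grid spacings, so that the domain is $[0,N]$, and use
$$K_j(x)=e^{-a(x-\gamma_j)^2},\qquad \gamma_j=j-\ell,\qquad 0\le j\le n, \tag{1.1}$$
where $n=N+2\ell$ is an integer. The centres extend a distance $\ell$ beyond each end. Suppressing the ripple requires small $a$, so we study the limit
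$$a\to0,\qquad aN\to\infty,\qquad a\ell\to b\in(-\log2,\infty). \tag{1.2}$$
Both placements compared in [1] correspond to $b=0$. With $B=b+\log2$, define
$$c(b)=2\max_{u\ge0}\int_0^u(B-t\tanh t)\,dt,\qquad m(b)=\frac{\pi^2}4+2\max_{u\ge0}\int_0^u(B-t\coth t)\,dt. \tag{1.3}$$

We show that, under (1.2), the best uniform error for the constant function is
$$\exp\big(-[\min(c(b),\pi^2)+o(1)]/a\big).$$
The coefficients are unrestricted, so the lower bound applies to every estimator in the model set and every amount of data. We also show that the smallest eigenvalue of the Gram matrix on $[0,N]$ is $e^{-(2m(b)+o(1))/a}$.

The corresponding facts on the infinite grid follow from Fourier analysis; see Maz'ya and Schmidt [2] for the error and Baxter [3] for inverse norms. Sufficient conditions for persistent excitation of radial basis functions are given in [4].

For an interval, the closest work is that of Boyd [5]. He found experimentally that interpolation at the centres has limiting error about $0.06e^{-0.47/a}$. Adcock, Huybrechs and Piret [6] prove an upper bound of order $e^{-\pi^2/(4a)}$ on the limiting error, with control of the coefficients, when a fixed fraction of the centres lies outside the domain. They show numerically that exterior centres matter. We know of no earlier determination of the edge exponents.

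Our proofs use the reduction to polynomials and potential theory of Platte and Driscoll [7], who studied interpolation with $aN$ fixed. They also use standard techniques of weighted approximation [8].

Section 2 collects the tools. Section 3 treats excitation, and Section 4 the error and its relation to excitation. Section 5 treats data taken only at the centres, and Section 6 concludes.

## 2 Preliminary Definitions and Lemmas

### 2.1 The Signal Model

We observe $y_k=f(x_k/N)+\xi_k$, where $f\in C[0,1]$, $x_k\in[0,N]$, and $\xi_k$ is white Gaussian noise independent of the inputs. With $K=(K_0,\dots,K_n)'$ and $P_0>0$, the least squares recursion is
$$\hat Q_k=\hat Q_{k-1}+P_kK(x_k)\big(y_k-K(x_k)'\hat Q_{k-1}\big),\qquad P_k^{-1}=P_{k-1}^{-1}+K(x_k)K(x_k)'. \tag{2.1}$$

**Definition 2.1** The *excitation level* of $(x_k)$ is $\eta=\limsup_k k^{-1}\lambda_{\min}(P_k^{-1})$.

Suppose the $x_k$ are independent and uniform. By the strong law, $\eta=N^{-1}\lambda_{\min}\big(\int_0^NKK'\big)$ almost surely, and $K'\hat Q_k$ converges to the best $L^2$ approximation of $f(x/N)$.

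### 2.2 Function Representation

Extend (1.1) to all $j\in\mathbb Z$, and put $F_Q=\sum_jq_jK_j$ for a bounded sequence $Q=(q_j)$. The model set $V$ consists of those $F_Q$ with $Q$ supported in $\{0,\dots,n\}$. The reflection $x\mapsto N-x$ exchanges $K_j$ and $K_{n-j}$. Function norms are taken over $[0,N]$.

In the proofs, $\delta\in(0,1)$ is fixed with $b-\delta>-\log2$, and $a$ is sufficiently small. Constants $C$ and terms $o(1)$ may depend on $b$ and $\delta$, but not on $Q$. We let $\delta\to0$ at the end, using the continuity of $c$ and $m$. A quantity bounded by $N^Ce^{C/a-N/C}$ is called *negligible*. Under (1.2) it is eventually smaller than $e^{-C'/a}$ for every $C'$.

Poisson summation gives, uniformly in $x$,
$$\Theta(x):=\sum_{j\in\mathbb Z}K_j(x)=\sqrt{\pi/a}\,\big(1+O(e^{-\pi^2/a})\big). \tag{2.2}$$
Put $z=e^{2ax}$ and $W(x)=e^{-ax^2-2a\ell x}$. Then
$$F_Q(x)=W(x)\varphi_Q(z),\qquad \varphi_Q(z)=\sum_jq_je^{-a\gamma_j^2}z^j. \tag{2.3}$$
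From (2.2) and Cauchy's estimate respectively,
$$W(x)\max_{|\zeta|=e^{2ax}}|\varphi_Q(\zeta)|\le2a^{-1/2}\|Q\|_\infty, \tag{2.4}$$
$$|q_j|\le W(\gamma_j)\max_{|\zeta|=e^{2a\gamma_j}}|\varphi_Q(\zeta)|. \tag{2.5}$$
Any function analytic on $\mathbb C\setminus\{0\}$ defines coefficients $q_j$ through (2.3), and these satisfy (2.5).

### 2.3 A Logarithmic Potential

For $\beta>-\log2$, now write $B=\beta+\log2$ and define
$$\rho(t)=\frac2\pi\Big(\arctan\sqrt{e^{2t}-1}+\frac{B}{\sqrt{e^{2t}-1}}\Big),\qquad g(z)=\int_0^\infty\log\frac{1-ze^{-2t}}{1-e^{-2t}}\,\rho(t)\,dt.$$
Here $0<\rho(t)\le1+Ct^{-1/2}$, and $\rho(t)\to1$ as $t\to\infty$. The function $g$ is analytic off the cut $[1,\infty)$ and continuous up to each side of it. Its real part $G$ is continuous on $\mathbb C$ and satisfies
$$G(1)=0,\qquad G(|z|)\le G(z)\le G(-|z|).$$

**Lemma 2.1**

(a) *$G(e^{2s})=s^2+2\beta s$ for $s\ge0$.*

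(b) *The maximum of $G(e^{2s})-s^2-2\beta s$ over $s\le0$ is $c(\beta)$, and is attained at a point $s_0<0$.*

(c) *The supremum of $G(-e^{2s})-s^2-2\beta s$ over $s\in\mathbb R$ is $m(\beta)$.*

**Proof** Let $w=\sqrt{1-z}$ be the principal root, and put
$$H(z)=2\log(1+w)-2B/w+2\beta.$$
Since $H(0)=0$, the function $H(z)/z$ is analytic off the cut. It tends to zero at infinity and has an integrable singularity at $1$. At $z=e^{2t}+i0$ we have $w=-i\sqrt{e^{2t}-1}$, so
$$H=2t+2\beta-i\pi\rho(t).$$
Cauchy's formula therefore gives
$$\frac{H(z)}z=\int_0^\infty\frac{2\rho(t)}{z-e^{2t}}\,dt=2g'(z).$$
Hence $\frac d{ds}G(\pm e^{2s})=\operatorname{Re}H(\pm e^{2s})$, which proves (a).

For (b), put $e^{s}=1/\cosh u$. Then $w=\tanh u$ and
$$H-2s-2\beta=2u-2B\coth u,\qquad ds=-\tanh u\,du.$$
The expression in (b) is thus $2\int_0^u(B-t\tanh t)\,dt$. Its maximum occurs at a positive $u$.

For (c), put $e^{s}=1/\sinh u$. Then $w=\coth u$ and
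$$H-2s-2\beta=2u-2B\tanh u,\qquad ds=-\coth u\,du.$$
The derivative in $u$ of the expression in (c) is $2(B-u\coth u)$. By (a), its limit as $u\to0$ is
$$\lim_{s\to\infty}\int_0^\infty\log|\coth(s-t)|\,\rho(t)\,dt=\int_{\mathbb R}\log|\coth t|\,dt=\frac{\pi^2}4.\qquad\square$$

We write $r=e^{2s_0}<1$. The constructions below need an entire function that imitates $e^{g/a}$.

**Lemma 2.2** *Take $\beta=b-\delta$, define $t_k$ by $\int_0^{t_k}\rho=ka$, and let*
$$\omega(z)=e^{G(0)/a}\prod_{k\ge1}(1-ze^{-2t_k}).$$
*For real $z<1$, the difference $a\log\omega(z)-G(z)$ lies between $0$ and $-a\log(1-z)$. Uniformly for $x\ge0$ and $z=e^{2ax}$,*
$$W(x)|\omega(z)|\le e^{o(1)/a-\delta x},\qquad W(x)\max_{|\zeta|=z}|\omega(\zeta)|\le e^{C/a-\delta x}. \tag{2.6}$$

**Proof** The product is entire, since $t_k\sim ka$ as $k\to\infty$. Put $L(t)=\log|1-ze^{-2t}|$. For real $z<1$ this is monotone in $t$. Comparing $a\sum_kL(t_k)$ with $\int L\rho$ gives the first assertion.

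Now let $z=e^{2s}$ with $t_i\le s<t_{i+1}$. Then $L$ decreases on $(0,s)$ and increases on $(s,\infty)$. Bound $aL(t_k)$ by the integral of $L\rho$ over the preceding cell if $k\le i$, and over the following cell if $k>i$. This gives
$$a\log|\omega(z)|-G(z)\le-\int_{t_i}^{t_{i+1}}L\rho\le\sqrt a\Big(\int_0^\infty\log^2(1-e^{-2|s-t|})\,\rho(t)\,dt\Big)^{1/2}.$$
The last integral is bounded uniformly in $s$, because $\rho\in L^\infty+L^{3/2}$.

Since $2(a\ell-\beta)\ge\delta$, Lemma 2.1(a) yields the first bound in (2.6). The second follows from $|\omega(\zeta)|\le\omega(-z)\le e^{G(-z)/a}$ and Lemma 2.1(c). $\square$

### 2.4 Test Inequalities

The first pair of inequalities acts near an edge.

**Lemma 2.3** *Let $Q$ be bounded and put $I=\int_0^\infty|F_Q(x)|e^{-\delta x}dx$.*

(a) *If $q_j=0$ for all $j<0$, and $J>0$ is fixed, then uniformly for $a\gamma_j\le J$,*
$$|q_j|\le e^{(m(b+\delta)+2\delta J+o(1))/a}\,I.$$

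(b) *If $q_j=1$ for all $j<0$, then $I\ge e^{-(c(b+\delta)+\delta^2+o(1))/a}$.*

**Proof** Take $\beta=b+\delta$ and $\Phi=\varphi_Qe^{-g/a}$. By (2.4), Lemma 2.1(a) and $G(z)\ge G(|z|)$,
$$\Phi(z)=O\big(|z|^{-(\beta-a\ell)/a}\big)=O(|z|^{-2})\qquad(z\to\infty).$$
Contours can therefore be pushed onto the cut. Along either side of it,
$$\int_1^\infty|\Phi|\,dz=2a\int_0^\infty|F_Q(x)|e^{-2(\beta-a\ell-a)x}dx\le I. \tag{2.7}$$

(a) Here $\varphi_Q$ is entire. Cauchy's formula and (2.7) give $|\Phi(z)|\le I/|\operatorname{Im}z|$. Averaging the subharmonic function $|\varphi_Q|^{1/2}$ over a disc of radius $a$ gives, for every $z$,
$$|\varphi_Q(z)|\le Ca^{-1}I\,e^{G(-|z|-a)/a}.$$
Apply (2.5) with $s=a\gamma_j$, which for $j\ge0$ lies in the bounded range $[-a\ell,J]$. The resulting exponent, multiplied by $a$, is
$$G(-e^{2s})-s^2-2bs+o(1)\le m(\beta)+2\delta J+o(1).$$

(b) The nonconstant Taylor coefficients of $-g$ are positive. Hence $e^{-g(z)/a}=\sum_{k\ge0}h_kz^k$ for $|z|<1$, with every $h_k>0$. By (2.7), the residue of $\Phi$ at zero satisfies
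$$\sum_{k\ge0}h_ke^{-a(k+1+\ell)^2}\le I.$$

Let $X$ be a random integer with $\Pr(X=k)=e^{G(r)/a}h_kr^k$. Differentiating the generating function, and using the stationarity of $s_0$, gives
$$\mathbb EX=-\frac{rg'(r)}a=-\frac{s_0+\beta}a,\qquad \operatorname{Var}X=O(1/a).$$
The residue equals $e^{-G(r)/a}\,\mathbb E\exp\big(-2s_0X-a(X+1+\ell)^2\big)$. By Jensen's inequality,
$$\begin{aligned}a\log I&\ge-G(r)+2s_0(s_0+\beta)-(s_0+\delta)^2-o(1)\\&=-c(\beta)-2\delta s_0-\delta^2-o(1).\end{aligned}$$
The result follows since $s_0<0$. $\square$

The second pair acts in the interior. Put $U_j(x)=e^{-\delta a(x-\gamma_j)^2}$.

**Lemma 2.4** *For every bounded $Q$ and every $j$,*
$$|q_j|\le e^{(1+\delta)\pi^2/(4a)}\int_{\mathbb R}U_j|F_Q|, \tag{2.8}$$
$$1\le2e^{(1+\delta)\pi^2/a}\int_{\mathbb R}U_j|1-F_Q|. \tag{2.9}$$

**Proof** For real $\nu$, let
$$\psi_\nu(x)=\sqrt{a(1+\delta)/\pi}\;e^{(1+\delta)\nu^2/(4a)}\,U_j(x)\,e^{i(1+\delta)\nu(x-\gamma_j)}.$$
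Completing the square gives
$$\int\psi_\nu K_{j+k}=e^{-\delta ak^2/(1+\delta)}e^{i\nu k},\qquad \int\psi_\nu=\sqrt{\frac{1+\delta}\delta}\,e^{-(1+\delta)\nu^2/(4\delta a)}.$$
The average of $\int\psi_\nu F_Q$ over $\nu\in[-\pi,\pi]$ is $q_j$, which proves (2.8). The function $\psi_0-\psi_{2\pi}$ annihilates every $K_i$ and has integral at least $1$. Testing it against $1-F_Q$ proves (2.9). $\square$

By the Schur test, the map $F\mapsto(\int_0^NU_jF)_j$ from $L^p(0,N)$ to $\ell^p$ has norm at most $Ca^{-1/2}$.

## 3 Persistence of Excitation

**Theorem 3.1** *Under (1.2), for each $1\le p\le\infty$,*
$$\min_{0\ne Q\in\mathbb R^{n+1}}\frac{\|F_Q\|_p}{\|Q\|_p}=e^{-(m(b)+o(1))/a}. \tag{3.1}$$
*Consequently $\eta\le e^{-(2m(b)+o(1))/a}$, uniformly over all input sequences in $[0,N]$. Independent uniform inputs give $\eta=N^{-1}e^{-(2m(b)+o(1))/a}$ almost surely.*

**Proof** *Lower bound.* Normalize $\|Q\|_p=1$, so that $|F_Q|\le2a^{-1/2}$ on $\mathbb R$. Set $J=\pi/\sqrt\delta$.

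For indices with $J/a\le\gamma_j\le N-J/a$, use (2.8). The integrals of $U_j$ outside $[0,N]$, summed over these indices, total at most
$$Ca^{-1}e^{-\delta J^2/(2a)}=Ca^{-1}e^{-\pi^2/(2a)}.$$
Since $\delta<1$, these coefficients have $\ell^p$ norm at most
$$Ca^{-1/2}e^{(1+\delta)\pi^2/(4a)}\|F_Q\|_p+o(1).$$

There remain $O(1/a)$ indices. For these use Lemma 2.3(a) and its reflection. In that lemma, $I$ is at most $C\|F_Q\|_p$ plus a negligible term. So the remaining coefficients have norm at most
$$e^{(m(b+\delta)+2\pi\sqrt\delta+o(1))/a}\|F_Q\|_p+o(1).$$
Add the two estimates, use $m\ge\pi^2/4$, and let $\delta\to0$.

*Upper bound.* Given $\epsilon\in(0,1)$, choose $s$ for which the expression in Lemma 2.1(c), with $\beta=b$, exceeds $m(b)-\epsilon$. Since $G$ depends continuously on $\beta$, for small $\delta$ the potential with $\beta=b-\delta$ still satisfies
$$G(-e^{2s})-s^2-2bs>m(b)-\epsilon.$$

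Define $Q$ by $\varphi_Q=\omega$. It vanishes for $j<0$. By (2.5) and (2.6) it is bounded, and $\sum_{j>n}|q_j|$ is negligible. Also $\|F_Q\|_p\le e^{o(1)/a}$ by (2.6). Applying (2.4) and Lemma 2.2 at $\zeta=-e^{2s}$ gives
$$\|Q\|_\infty\ge e^{(m(b)-\epsilon-o(1))/a}.$$
Truncating to $j\le n$ and letting $\epsilon\to0$ proves (3.1).

Finally, $\eta\le\|F_Q\|_\infty^2/\|Q\|_\infty^2$ for every input sequence and every nonzero $Q\in\mathbb R^{n+1}$. The two statements about $\eta$ thus follow from the cases $p=\infty$ and $p=2$. $\square$

**Remarks:**

1. Since $t\coth t>1$ for $t>0$, with limit $1$ at zero, we have $m(b)=\pi^2/4$ exactly when $b\le1-\log2$. Up to this threshold, exterior centres leave the excitation exponent at its infinite grid value.
2. The theorem limits the constant in the persistence of excitation condition (3.12) of [1], whatever trajectory is chosen.

## 4 The Error of the Learned Function

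### 4.1 The Constant Function

Let $\varepsilon_p=\min_{F\in V}\|1-F\|_p$. For $f=1$ and independent uniform inputs, $\varepsilon_2^2/N$ is the limiting mean square error of (2.1).

**Theorem 4.1** *Under (1.2), for each $1\le p\le\infty$,*
$$\varepsilon_p=e^{-(c(b)+o(1))/a}+N^{1/p}e^{-(\pi^2+o(1))/a}.$$

**Proof** *Lower bound.* Let $F$ be a minimizer. Then $\|F\|_p\le2N$, so Theorem 3.1 gives $|F|\le Ne^{C/a}$ on all of $\mathbb R$.

Apply (2.9) to the indices with $\gamma_j\in[N/4,3N/4]$. There are at least $N/3$ of them, and for each the integral outside $[0,N]$ is negligible. Taking $\ell^p$ norms and letting $\delta\to0$ gives
$$\varepsilon_p\ge N^{1/p}e^{-(\pi^2+o(1))/a}. \tag{4.1}$$

Next apply Lemma 2.3(b) to $\Theta-\sqrt{\pi/a}\,F$, whose coefficients equal $1$ for $j<0$. The part of $I$ with $x>N$ is negligible. By (2.2),
$$e^{-(c(b)+o(1))/a}\le\varepsilon_p+e^{-\pi^2/a}.$$
By (4.1), the right side is at most $e^{o(1)/a}\varepsilon_p$. This proves the lower bound.

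*Upper bound.* We start from $\Theta$ and replace the Gaussians that are missing from $V$. Take $\beta=b-\delta$ and $\omega$ as in Lemma 2.2, and put
$$T(z)=\sum_{j<0}e^{-a\gamma_j^2}z^j.$$
Let $\Pi$ be the sum of the negative powers in the Laurent expansion of $T/\omega$ about zero. It is analytic on $\mathbb C\setminus\{0\}$, and for $|z|>r$,
$$\Pi(z)=\frac1{2\pi i}\oint_{|\zeta|=r}\frac{T(\zeta)}{\omega(\zeta)}\,\frac{d\zeta}{z-\zeta}.$$
On the contour, (2.4) and Lemmas 2.1(b) and 2.2 give
$$|T|\le2a^{-1/2}e^{(s_0^2+2a\ell s_0)/a},\qquad |\omega|\ge\omega(r)\ge e^{(s_0^2+2\beta s_0+c(\beta))/a}.$$
Since $a\ell>\beta$ and $s_0<0$, it follows that $|\Pi(z)|\le Ca^{-1/2}e^{-c(\beta)/a}$ for $|z|\ge1$.

The function $\omega\Pi-T$ is regular at zero, and hence entire. Therefore
$$E(x):=W(x)\,\omega(z)\Pi(z)=\sum_je_jK_j(x),\qquad e_j=1\ \text{ for } j<0. \tag{4.2}$$
By (2.5) and (2.6), for $x\ge0$ and $\gamma_j\ge0$,
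$$|E(x)|\le e^{-(c(b-\delta)-o(1))/a-\delta x},\qquad |e_j|\le e^{C/a-\delta\gamma_j}. \tag{4.3}$$
The truncation $E_n=\sum_{j\le n}e_jK_j$ differs negligibly from $E$. Now set
$$F(x)=\sqrt{a/\pi}\,\big[\Theta(x)-E_n(x)-E_n(N-x)\big].$$
All coefficients with $j<0$ or $j>n$ cancel, so $F\in V$. The bounds (2.2) and (4.3), with $\delta\to0$, complete the proof. $\square$

### 4.2 Continuous Functions

The same exponents govern refinement of the grid, in which $N\to\infty$ with $a$ and $\ell$ fixed.

**Corollary 4.2** *Let $\ell=\ell(a)$ satisfy $a\ell\to b>-\log2$. For $f\in C[0,1]$, let $D_N=\min_{F\in V}\|f(\cdot/N)-F\|_\infty$. As $a\to0$, both $\liminf_ND_N$ and $\limsup_ND_N$ have the form*
$$\max(|f(0)|,|f(1)|)\,e^{-(c(b)+o(1))/a}+\max|f|\;e^{-(\pi^2+o(1))/a},$$
*uniformly in $f$.*

**Proof** Fix a small $a$ and put $D=\liminf_ND_N$. By Theorem 3.1 with $p=\infty$, the minimizers have bounded coefficients as $N\to\infty$. A diagonal subsequence gives a bounded $Q$, vanishing for $j<0$, with $|f(0)-F_Q|\le D$ on $[0,\infty)$. Reflection gives the same for $f(1)$.

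For $\sigma\in(0,1)$, first shifting the indices by $\lfloor\sigma N\rfloor$ gives a bounded $Q$ with $|f(\sigma)-F_Q|\le D$ on $\mathbb R$. The lower bound now follows from (2.9) and Lemma 2.3(b), as in Theorem 4.1.

For the upper bound, extend $f$ by its endpoint values and use
$$\sqrt{a/\pi}\,\Big[\sum_{j\in\mathbb Z}f(j/n)K_j(x)-f(0)E_n(x)-f(1)E_n(N-x)\Big]\in V.$$
Uniform continuity, (2.2) and (4.3) give the result. $\square$

### 4.3 Accuracy against Excitation

Let $b^*$ be the solution of $c(b^*)=\pi^2$, and put $\kappa(b)=2m(b)/\min(c(b),\pi^2)$.

**Corollary 4.3** *Under (1.2), every input sequence satisfies $\eta\le\varepsilon_\infty^{\kappa(b)+o(1)}$. Independent uniform inputs attain this exponent if $\log N=o(1/a)$. Moreover $\kappa(b)>2$ for all $b$, and $\kappa$ has its unique minimum at $b^*$.*

**Proof** The first two statements combine Theorems 3.1 and 4.1.

Let $u$ and $v$ be the maximizers for $c$ and $m$ in (1.3). Then $v<B<u$, with $c'=2u$ and $m'=2v$. Hence $m-c$ is strictly decreasing. As $B\to\infty$,
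$$c-B^2\to2\int_0^\infty t(1-\tanh t)\,dt=\frac{\pi^2}{12},$$
$$m-B^2\to\frac{\pi^2}4-2\int_0^\infty t(\coth t-1)\,dt=\frac{\pi^2}{12}.$$
Thus $m>c$ everywhere, and $\kappa>2$. Since $m'c<c'm$, the function $\kappa$ decreases for $b<b^*$. It increases for $b>b^*$, because $b^*>1-\log2$. $\square$

**Remarks:**

1. Evaluating (1.3) gives the following approximate values.

| Placement | $b$ | $c(b)$ | $m(b)$ | $\kappa(b)$ |
|---|---|---|---|---|
| Last centre on the boundary | $0$ | 0.828 | 2.467 | 5.96 |
| Excitation threshold | $1-\log2$ | 1.485 | 2.467 | 3.32 |
| Full accuracy | $b^*\approx2.32$ | 9.870 | 9.904 | 2.007 |

2. Centres on the boundary deliver, asymptotically, about one twelfth of the digits available on the infinite grid. This is compatible with the improvement seen in the simulations of [1]. However, changing $\ell$ by a bounded amount cannot change the exponent.
3. Without a boundary, the exponents $\pi^2$ and $\pi^2/4$ would give $\kappa=1/2$. On an interval, every value of $b$ gives more than four times this.
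4. For a tensor grid on $[0,N]^d$, the Gram matrix and the projection of the constant function both factor. The smallest eigenvalue is therefore $e^{-(2d\,m(b)+o(1))/a}$, and the best mean square error is $1-(1-\varepsilon_2^2/N)^d$.

## 5 Learning from Data at the Centres

Take $\ell=0$, and let the inputs cycle through $0,1,\dots,N$. This is persistently exciting with the shortest possible window. The recursion (2.1) then converges almost surely to the interpolant $\mathcal I_Nf\in V$ of $f(x/N)$ at the centres. This is the setting of Boyd's experiment. Interpolation on half-grids is treated in general, by Wiener–Hopf factorization, in [9].

**Theorem 5.1** *For $a>0$ and $f\in C[0,1]$,*
$$\lim_{N\to\infty}\|f(\cdot/N)-\mathcal I_Nf\|_\infty=\max\big\{\Delta(a)|f(0)|,\ \Delta(a)|f(1)|,\ \Delta_0(a)\max|f|\big\},$$
*where $\Delta$ and $\Delta_0$ do not depend on $f$. As $a\to0$, we have $\Delta_0(a)=O(e^{-\pi^2/a})$ and*
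$$\Delta(a)\sim\frac{2a}{e\log(1/a)}\,e^{-\pi^2/(24a)}.$$

**Proof** Put $\tau=e^{-2a}$ and $(z;\tau)_k=\prod_{i=0}^{k-1}(1-z\tau^i)$. We use the following classical facts [10, Chapter 10]. Euler's identities are
$$\frac1{(z;\tau)_\infty}=\sum_{k\ge0}\frac{z^k}{(\tau;\tau)_k}\quad(|z|<1),\qquad (-z;\tau)_\infty=\sum_{k\ge0}\frac{\tau^{k(k-1)/2}z^k}{(\tau;\tau)_k}.$$
As $a\to0$, the transformation law of the eta function gives
$$(\tau;\tau)_\infty\sim\sqrt{\pi/a}\,e^{-\pi^2/(12a)},\qquad(-\tau^{1/2};\tau)_\infty\sim e^{\pi^2/(24a)}. \tag{5.1}$$
Convergence of the $q$-gamma function gives, uniformly for $x\in[0,1]$,
$$\frac{(\tau^{1-x};\tau)_\infty}{(\tau;\tau)_\infty(1-\tau)^x}\to\frac1{\Gamma(1-x)}. \tag{5.2}$$

*The half-line.* Repeat the construction (4.2) with $\omega(z)=(z;\tau)_\infty$. Euler's identities give
$$\begin{aligned}\Pi(z)&=\sum_{k\ge1}z^{-k}\tau^{k^2/2}(-\tau^{k+1/2};\tau)_\infty\\&=(-\tau^{1/2};\tau)_\infty\sum_{k\ge1}z^{-k}\prod_{i=0}^{k-1}\frac1{1+\tau^{-i-1/2}}.\end{aligned} \tag{5.3}$$
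The function $E(x)=e^{-ax^2}\omega(z)\Pi(z)$ vanishes at every nonnegative integer. For fixed $a$ and $j\to\infty$, we have $e^{-aj^2}\omega(-e^{2aj})=O(e^{aj})$ and $\Pi(e^{2aj})=O(e^{-2aj})$. So the coefficients of $E$ are bounded, by (2.5).

Thus $F_+=(\Theta-E)/\Theta(0)$ uses only the centres $j\ge0$ and equals $1$ at each of them. Define
$$\Delta=\sup_{x\ge0}|1-F_+(x)|,\qquad\Delta_0=\sup_{x\in\mathbb R}|1-\Theta(x)/\Theta(0)|.$$
By (2.2), $\Delta_0=O(e^{-\pi^2/a})$. Also $\Delta$ differs from $\sup_{x\ge0}|E|/\Theta(0)$ by at most $\Delta_0$.

Write $|E|$ as the product of $e^{-ax^2}|\omega(z)|/z$ and $z\Pi(z)$. The second factor decreases with $x$. In passing from $x-1$ to $x\ge1$, the first is multiplied by $e^{-a}(1-e^{-2ax})<1$. The supremum of $|E|$ over $x\ge0$ is therefore attained in $[0,1]$.

On that interval the last sum in (5.3) tends uniformly to $\sum_{k\ge1}2^{-k}=1$, and $|\omega(z)|=(e^{2ax}-1)(\tau^{1-x};\tau)_\infty$. By (5.1) and (5.2),
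$$\frac{|E(x)|}{\Theta(0)}=2a\,e^{-\pi^2/(24a)}\,x(2a)^x\Big(\frac1{\Gamma(1-x)}+o(1)\Big)$$
uniformly on $[0,1]$. The function $x(2a)^x$ has maximum $1/(e\log(1/2a))$, attained at $x=1/\log(1/2a)\to0$. It is of smaller order on any interval bounded away from zero. This gives the asymptotics of $\Delta$.

*Passage from finite $N$.* Fix $a$, and consider the matrices $[e^{-a(i-j)^2}]$ indexed by $\{0,\dots,N\}$, by the nonnegative integers, or by $\mathbb Z$. They are uniformly positive definite, since their symbol is positive by Poisson summation.

Jaffard's theorem [11] states that if a matrix with exponential off-diagonal decay is boundedly invertible on $\ell^2$, then its inverse also has exponential off-diagonal decay. Apply it to the two infinite matrices and to the direct sum of the finite ones. It shows that all are uniformly invertible on $\ell^\infty$.

Hence the coefficients of $\mathcal I_Nf$ stay bounded, and interpolants with bounded coefficients are unique on the half-line and the line. By compactness and uniqueness, $\mathcal I_Nf$ has the following locally uniform limits:

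- seen from the left end, $f(0)F_+$;
- seen from the right end after reflection, $f(1)F_+$;
- seen from integers $j_N$ receding from both ends with $j_N/N\to\sigma$, the function $f(\sigma)\Theta/\Theta(0)$.

Every sequence of points in $[0,N]$ has a subsequence covered by one of these cases, and each case occurs. The formula for the limit follows. $\square$

**Remarks:**

1. The exponent fitted as $0.47$ in [5] has asymptotic value $\pi^2/24\approx0.411$. The decreasing prefactor is consistent with a larger fitted value.
2. Since $c(0)\approx0.828$, sampling only at the centres loses about half of the digits that the same model set can represent.

## 6 Conclusion

For equally spaced Gaussians in the limit (1.2), the functions $c$ and $m$ determine the exponents of the attainable error and excitation. Putting centres on the boundary leaves an edge error exponentially larger than the interior ripple. Exterior centres can remove it, but the excitation level then falls below the square of the error.

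The $o(1)$ terms in Sections 3 and 4 have not been quantified, so those results are asymptotic design rules. The exact exponents for unequally spaced centres, and for a fixed finite number of samples per spacing greater than one, are not determined here.
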